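\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\title{A Short Analysis of Concurrent Disjoint Set Union}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the work bound of Jayanti and Tarjan for concurrent disjoint set union: $p$ processes do $m$ operations on $n$ elements in $O(m(\alpha(n,d)+\log(1+1/d)))$ total work, where $d=m/(np)$ for two-try splitting and $d=m/(np^2)$ for one-try splitting. One telescoping inequality covers all densities, both splitting methods, and all three linking methods. For linking by rank via DCAS, the bound holds for every schedule. For linking by random index, it holds in expectation under their scheduler restriction. For randomized linking by rank, it holds in expectation under their independence assumption together with one that they do not make for this method: no node is linked below a non-root. Some added assumption is necessary. We give a scheduler that sees only shared memory and forces this method to do $\Omega(m\sqrt p)$ expected work when $n=m=p$.
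\end{abstract}

\section{Introduction}

Good work bounds for asynchronous data structures are rare, and they tend to have long proofs. The difficulty is that a process can act on information that went out of date long ago, and by doing so spoil the work of many other processes.

Disjoint set union is one problem for which such a bound is known. The task is to maintain a partition of $n$ elements, initially into singletons, under two operations:

\medskip
\textit{find}$(x)$: report the representative of $x$'s set;

\textit{unite}$(x,y)$: merge the sets of $x$ and $y$, if they differ.
\medskip

Sequentially, compressed trees handle $m\ge n$ operations in $O(m\,\alpha(n,m/n))$ time \cite{T75,TvL84,GKLT14}. Anderson and Woll \cite{AW91} began the study of wait-free versions. Jayanti and Tarjan \cite{JT20}, building on \cite{JT16,JTB19}, gave three concurrent linking methods and two concurrent forms of path splitting. Their main theorem \cite[Theorem 6]{JT20} bounds the total work of each combination by
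\begin{equation}\label{eq:main}
O\bigl(m\,(\alpha(n,d)+\log(1+1/d))\bigr),
\end{equation}
where $d=m/(np)$ for two-try splitting and $d=m/(np^2)$ for one-try splitting.\footnote{All our statements about \cite{JT20} refer to the arXiv version of March 2020.}

Their proof takes sixteen lemmas, in addition to three on linking. It treats dense and sparse instances separately, sorts nodes into low, middle, and high, tracks ancestors of equal rank, and maintains two credit invariants, one of which moves credits between processes. The earlier proof in \cite{JT16} has the same plan. We know of no other proof. Huang, Lambert, Nie, and Peng \cite{HLNP23} have simplified the sequential analysis of path compression, but they consider neither splitting nor concurrency.

Our proof takes five short lemmas, including the one on linking. Three changes account for the savings.

\begin{enumerate}
\item We measure a node by its \emph{height in the final union forest} instead of its rank. Heights are fixed and strictly increase along pointers, so there are no ties and no middle nodes. A single shift of the heights handles every density.
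\item We capture the progress made by a splitting step in \emph{one inequality with no cases} (Lemma~\ref{lem:ack}). It remains true for a step onto a root, so it telescopes across all the retries of a unite.
\item We reduce interference to a bound on \emph{how many time intervals can overlap} (Lemma~\ref{lem:window}). This replaces both credit invariants, and it is the only place where the two splitting methods differ.
\end{enumerate}

Several ingredients are borrowed. Ackermann levels go back to Tarjan \cite{T75}, and their use for splitting to Tarjan and van Leeuwen \cite{TvL84}. We define them as \cite{JT20} does, following Kozen \cite{K92}. A potential that counts Ackermann values on one side of the parent's rank appears in \cite[Section 6]{HLNP23}, also with a node measure fixed in hindsight. Ours is a variant of it. From \cite{JT16,JT20} we take the union forest, the idea of paying directly for nodes of small height, and the reason a second try helps.

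We prove \eqref{eq:main} for linking by rank via DCAS with no assumption on the schedule, and for linking by random index in expectation under the scheduler restriction of \cite{JT20}. These are the original statements. For randomized linking by rank we prove less than \cite{JT20} states: besides fair coins, we assume that no node is linked below a non-root. The original statement for this method is false, as Theorem~\ref{thm:lower} shows. We do not revisit linearizability or the lower bounds of \cite{JT20}.

Six sections follow. Section 2 fixes the model, and Section 3 recalls the algorithms. Section 4 analyzes linking. Section 5 proves the work bound. Section 6 gives the counterexample. Section 7 closes with a further bound for one-try splitting and some questions.

\section{Concurrency Model}

There are $p$ asynchronous processes, each doing one set operation at a time on a shared memory. The atomic instruction $\mathrm{CAS}(x,y,z)$ writes $z$ into block $x$ if $x$ holds $y$, and otherwise fails. DCAS tests two blocks and writes both or neither. A scheduler interleaves the steps of the processes, and the \emph{total work} is the number of steps. As in \cite{JT20}, we assume $2\le p\le n\le m$.

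Ackermann's function is given by $A_0(i)=i+1$ and, for $k>0$, by $A_k(0)=A_{k-1}(1)$ and $A_k(i+1)=A_{k-1}(A_k(i))$. Its inverse is
\[
\alpha(n,d)=\min\{k>0 : A_k(\lfloor d\rfloor)>n\}.
\]
By induction on $k$, each $A_k$ is strictly increasing and $A_k(i)>i$. Hence $A_{k+1}(i)\ge A_k(i)$, since the recursion applies $A_k$ to an argument that is at least $i$. Also $A_2(i)=2i+3$.

\section{Concurrent Linking and Splitting}

The algorithms in this section are those of \cite[Sections 4 and 5]{JT20}. Each node $x$ has a parent $x.p$, initially $x$, and a rank $x.r$, initially $0$. The two share a block. Node $x$ is a \emph{root} while $x.p=x$. The bracketed line below is present in \emph{two-try splitting} and absent in \emph{one-try splitting}.

\begin{verbatim}
find(x):
    u = x
    repeat
        v = u.p; w = v.p
        if v = w then return v
        CAS(u.p, v, w)
        [ v = u.p; w = v.p; CAS(u.p, v, w) ]
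        u = v

unite(x, y):
    u = find(x); v = find(y)
    while u != v do { link(u, v); u = find(u); v = find(v) }
\end{verbatim}

A call $\textit{link}(u,v)$ attempts one change, using one CAS or DCAS. The attempt succeeds exactly when each node to be changed is still a root and still has the rank that this call read for it. There are three methods.

\begin{itemize}
\item \emph{Linking by rank via DCAS.} Read both ranks. If they differ, make the node of lower rank a child of the other. If they are equal, use a DCAS to make $u$ a child of $v$ and increment $v.r$.
\item \emph{Randomized linking by rank.} Treat unequal ranks in the same way. If the ranks are equal, name the nodes so that $u<v$ in a fixed order. A fair coin decides whether to make $u$ a child of $v$ or to increment $u.r$.
\item \emph{Linking by random index.} The nodes are ordered uniformly at random. Make the smaller of $u$ and $v$ a child of the larger. Ranks are unused and stay $0$.
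\end{itemize}

The edges created by links form the \emph{union forest} $U$. It has no cycles, because the pair (rank, position in the node order) always increases lexicographically along an edge. From now on, ancestors, descendants, and heights refer to $U$. Every node is its own ancestor, and $h(x)$ is the height of $x$ at the end of the execution.

A CAS in a find can only replace a parent $v$ of a non-root by a value read from $v.p$. By induction, \emph{$x.p$ is always an ancestor of $x$ in the part of $U$ built so far, and it only moves upward}.

\section{The Union Forest}

Call a successful CAS or DCAS in a link an \emph{update}. For the two randomized methods we make two assumptions about the scheduler.

\begin{description}
\item[(Fair)] Condition on the earlier updates, and on the arguments $u,v$ and the ranks read by the link that does the next update. With randomized linking by rank, the coin of this link, if it has one, is fair. With linking by random index, $u$ becomes the child with probability $n_v/(n_u+n_v)$, where $n_u$ and $n_v$ are the sizes of the sets containing $u$ and $v$.
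\item[(Root)] No update makes a node the child of a non-root.
\end{description}

For linking by random index, both follow from the restriction in \cite[Section 5.3]{JT20}, under which each update joins two roots and merges the orders of their sets uniformly at random. For randomized linking by rank, (Fair) expresses the independence assumption of \cite[Section 5.2]{JT20}, and (Root) is our addition.

Let $N_k$ be the number of nodes of height $k$, and let $R_k$ be the number of nodes whose rank reaches $k$. Put $\rho=5/6$. The next lemma contains all the probability in the proof.

\begin{lemma}\label{lem:tail}
Both $N_k$ and $R_k$ are at most $2n\rho^k$. This holds always for linking by rank via DCAS, and in expectation for the randomized methods under \emph{(Fair)} and \emph{(Root)}.
\end{lemma}

\begin{proof}
With DCAS, a node reaches rank $j$ by joining two roots of rank $j-1$, so by induction it has at least $2^j$ descendants. Final ranks strictly increase along edges. Hence at most $n/2^j$ nodes have final rank $j$, and $N_k\le R_k\le 2n/2^k$.

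For the randomized methods, define the \emph{mass} of a node $x$ to be $2^{x.r}$ if linking is by rank, and its current number of descendants if linking is by index. Masses never decrease. Call a node \emph{heavy} if its final mass is at least $\rho^{-k}$, and \emph{light} otherwise.

The nodes of height $k$ have disjoint subtrees, so with linking by index at most $n\rho^k$ of them are heavy. With linking by rank, a node reaches rank $j$ only if the first $j$ updates applied to it are increments, which has probability at most $2^{-j}$. So in expectation $R_k\le n/2^k$ and at most $n\rho^k$ nodes are heavy.

To count light nodes, fix a node $y$. Let $\delta$ be its depth in the part of $U$ built so far, let $M$ be the mass of its root, and let $Z_y=(3/2)^\delta/M$. By (Root), an update adds at most one to $\delta$. By (Fair), an update that changes $Z_y$ does not increase it in expectation:
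\begin{itemize}
\item A link that read unequal ranks at least doubles $M$, so it multiplies $Z_y$ by at most $3/4$.
\item A link that read equal ranks multiplies $Z_y$ either by at most $3/2$ or by $1/2$, each with probability $1/2$.
\item A link by index, in which the set of $y$ is a fraction $\theta$ of the merged set, multiplies $Z_y$ on average by $\theta\bigl(\theta+\frac32(1-\theta)\bigr)=\theta(3-\theta)/2\le1$.
\end{itemize}
Thus $Z_y$ is a non-negative supermartingale starting at $1$. By Ville's maximal inequality \cite{V39}, the probability that such a process ever reaches $b$ is at most $1/b$.

A light node $x$ of height $k$ has a descendant $y$ at distance $k$, and different nodes $x$ give different nodes $y$. By (Root), the path from $y$ to $x$ was built from the bottom up, and $x$ was a root when the path was completed. At that moment $Z_y\ge(3\rho/2)^k=(5/4)^k$. So the expected number of light nodes of height $k$ is at most $n(4/5)^k\le n\rho^k$.
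\end{proof}

\section{Upper Bounds}

Fix an execution, an integer $l\ge0$, and a real $d>0$. We choose $l$ and $d$ in Section 5.3. Until then the argument is deterministic and assumes nothing about the scheduler. Call a node \emph{high} if its height exceeds $l$. Let $q=p$ for two-try splitting and $q=p^2$ for one-try splitting.

\subsection{Hops and Windows}

An iteration of the loop in \textit{find} leads from $u$ to the last value it assigns to $v$. If these two nodes differ, we call the iteration a \emph{hop}. This includes an iteration that returns $v$. A hop is \emph{high} if it starts at a high node. Let $H$ be the number of high hops.

We group hops into \emph{walks}. A find operation has one walk. A unite has two: one consists of the hops of all the finds that compute its variable $u$, and the other of those that compute its variable $v$. In a walk, each hop starts where the previous one ended and leads to a proper ancestor. There are at most $2m$ walks, and at most $2p$ are under way at any time.

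\begin{lemma}\label{lem:work}
The total work is $O\bigl(m(l+1)+H+p\sum_{k>l}R_k\bigr)$.
\end{lemma}

\begin{proof}
An iteration that is not a hop either ends its find or has seen that $u$ is no longer a root, in which case the next iteration is a hop. So the work is $O(1)$ per operation, hop, and link. Each walk has at most $l+1$ hops that are not high.

It remains to count links. When a link ends, successfully or not, either one of its arguments is a non-root or the rank of one of them was incremented during the link. In the first case, charge the link to the first hop of the ensuing find from that argument. In the second case, charge it to the increment. The rank of the current node of a walk never decreases, so a unite charges at most $2l$ increments to ranks at most $l$. There are $\sum_{k>l}R_k$ other increments, and each is charged at most once per process.
\end{proof}

For a hop $e$ from $u$ to $v$, let $s(e)$ be the time of its last read of $u.p$, which returns $v$. Let $f(e)$ be the time at which $e$ finishes. We define a third time $t(e)$ as follows.
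\begin{itemize}
\item If $e$ returns $v$, or if its last CAS succeeds, then $t(e)$ is the time of its own last read of $v.p$.
\item Otherwise, during $e$ a find by some \emph{rival} process changed $u.p$ from $v$ to a value that it had read from $v.p$. Then $t(e)$ is the time of that read.
\end{itemize}
In both cases,
\begin{equation}\label{eq:progress}
\text{the value of $u.p$ at time $f(e)$ is an ancestor of the value of $v.p$ at time $t(e)$.}
\end{equation}
If $e$ is followed in its walk by a hop $e'$, the \emph{window} of $e$ is the interval $[t(e),s(e')]$.

\begin{lemma}\label{lem:window}
No instant lies in more than $4q$ windows.
\end{lemma}

\begin{proof}
Call the interval from the start of $e$ to the finish of $e'$ the \emph{span} of $e$. An instant lies in at most two spans of any one walk, and hence in at most $4p$ spans. The window of $e$ lies within its span unless $t(e)$ is a rival's read that precedes $e$.

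With two-try splitting this cannot happen. After the first CAS of $e$, successful or not, $u.p$ differs from the value that $e$ read first. So $u.p$ became $v$ during $e$. The rival read $v$ from $u.p$ after that, and read $v.p$ later still.

With one-try splitting, an instant in the window of $e$ but outside its span lies between the rival's read of $v.p$ and the CAS that follows this read. At any instant at most $p$ CAS instructions are pending in this way, and each is executed during at most $p$ hops. So the instant lies in at most $4p+p^2\le4p^2$ windows.
\end{proof}

\subsection{Levels and Counts}

Let $D=\lfloor d\rfloor$ and $K=\alpha(n,d)+1$. For integers $D<x\le y\le n+D$, define the \emph{level} and the \emph{count}
\begin{align*}
a(x,y)&=\min\{k\ge0 : A_k(x)>y\},\\
c(x,y)&=\bigl|\{(k,i) : 1\le k\le K,\ 0\le i\le x,\ A_k(i)\le y\}\bigr|.
\end{align*}
Both are non-negative and non-decreasing in $y$. The count is at most $K(x+1)$. The level is at most $K$, because $K\ge2$ gives
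\[
A_K(D+1)=A_{K-1}(A_K(D))\ge A_{K-1}(2D)\ge A_{K-1}(D)+D>n+D .
\]

\begin{lemma}\label{lem:ack}
If $D<x<y\le z\le n+D$, then
\[
1\le \bigl[c(x,z)-c(x,y)\bigr]+a(x,y)-a(y,z).
\]
\end{lemma}

\begin{proof}
It suffices to find, for each $k$ with $a(x,y)\le k\le a(y,z)$, a pair $(k,i)$ that is counted by $c(x,z)$ but not by $c(x,y)$. Such a $k$ is at most $K$, and it is at least $1$ since $A_0(x)\le y$. As $A_k(x)>y$, there is a least $i\le x$ with $A_k(i)>y$. Now $A_k(i)=A_{k-1}(j)$, where $j=1$ if $i=0$ and $j=A_k(i-1)$ otherwise. Either way $j\le y$. Since $k-1<a(y,z)$, we get $y<A_k(i)\le A_{k-1}(y)\le z$.
\end{proof}

Give each high node $u$ the fixed \emph{label}
\[
\lambda(u)=h(u)-l+D,
\]
so that $D<\lambda(u)\le n+D$. Let $a_t(u)$ and $c_t(u)$ be the level and count of the pair $(\lambda(u),\lambda(u.p))$ at time $t$. Parents only move upward, so both are non-decreasing in $t$.

\begin{lemma}\label{lem:high}
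$H\le 2mK+5qK\sum_{u\ \mathrm{high}}(\lambda(u)+1)$.
\end{lemma}

\begin{proof}
Let $e$ be a high hop from $u$ to $v$. Apply Lemma~\ref{lem:ack} to the labels of $u$, of $v$, and of the value of $v.p$ at time $t(e)$. By \eqref{eq:progress},
\[
1\le\bigl[c_{f(e)}(u)-c_{s(e)}(u)\bigr]+a_{s(e)}(u)-a_{t(e)}(v).
\]
Sum this inequality over all high hops.

The hops of one process are disjoint in time. So the brackets belonging to one process and one node $u$ total at most $K(\lambda(u)+1)$, and all the brackets total at most $pK\sum_{u\ \mathrm{high}}(\lambda(u)+1)$.

If $e$ has a successor $e'$ in its walk, then $e'$ is a high hop from $v$. Pair the term $-a_{t(e)}(v)$ of $e$ with the term $a_{s(e')}(v)$ of $e'$. The unpaired terms contribute at most $K$ per walk. The sum of a pair is the growth of the level of $v$ during the window of $e$. The level of a node grows by at most $K$ in all, and each increase falls in at most $4q$ windows by Lemma~\ref{lem:window}. So the pairs contribute at most $4qK$ per high node.
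\end{proof}

\subsection{The Total Work Bound}

\begin{theorem}\label{thm:main}
Let $d=m/(np)$ for two-try splitting and $d=m/(np^2)$ for one-try splitting. The total work is $O(m(\alpha(n,d)+\log(1+1/d)))$. This holds in every execution with linking by rank via DCAS. It holds in expectation with either randomized linking method, under \emph{(Fair)} and \emph{(Root)}.
\end{theorem}

\begin{proof}
In both cases $qnd=m$. Let $l$ be the least integer such that $\rho^l(d+1)\le d$. Then $l=O(1+\log(1+1/d))$. By Lemma~\ref{lem:tail}, in expectation if linking is randomized,
\[
\sum_{u\ \mathrm{high}}(\lambda(u)+1)\le\sum_{j\ge1}2n\rho^{l+j}(j+d+1)=O\bigl(n\rho^l(d+1)\bigr)=O(nd),
\]
and likewise $\sum_{k>l}R_k=O(n\rho^l)=O(nd)$. Lemma~\ref{lem:high} gives $H=O(mK)$. Lemma~\ref{lem:work} then bounds the work by $O(m(l+K))$.
\end{proof}

The scheduler enters this proof only through the geometric decay of $N_k$ and $R_k$, and any constant rate of decay would do. Parts (iii) and (vi) of \cite[Lemma 3]{JT20} imply such decay. So our argument also gives the bound for randomized linking by rank under any scheduler for which that lemma is true.

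\section{A Lower Bound}

Assumption (Root) cannot simply be dropped for randomized linking by rank. The example below adapts the one that \cite[Section 8.1]{JT20} uses against linking by random index. It builds a path from the top down, so the scheduler never has to predict a coin.

\begin{theorem}\label{thm:lower}
Let $n=m=p=k^2$ with $k\ge2$. There are a fixed set of operations and a scheduler that sees only shared memory and satisfies \emph{(Fair)}, under which randomized linking by rank does $\Omega(m\sqrt p)$ expected work with either splitting method.
\end{theorem}

\begin{proof}
Number the nodes in their fixed order. For each pair $1\le i<j\le k$, one process starts $\textit{unite}(i,j)$ and runs until just before its CAS. It has read two ranks of $0$, so its CAS will either make $i$ a child of $j$ or increment $i.r$.

Set $b=k$. For $i=k-1,k-2,\dots,1$, let the process for the pair $(i,b)$ do its CAS, and then set $b=i$ if $i$ has become a child. This CAS succeeds whatever its coin, because node $i$ is still untouched. The process is chosen without knowledge of its coin, so (Fair) holds. Each node $i<k$ thus joins the bottom of a single path with probability $1/2$, independently. The expected depth of node $1$ is $\frac12\bigl(1+\frac{k-2}{2}\bigr)=k/4$.

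Now the remaining processes, at least $k^2/2$ of them, do $\textit{find}(1)$ in lockstep. They all read the same values, and each iteration climbs at most two edges of the path. So they do at least $k^3/16$ iterations in expectation. Finally, let the unites finish one at a time.
\end{proof}

For these parameters \eqref{eq:main} is $O(m\log p)$. Hence Theorem 6 of \cite{JT20} fails as stated for randomized linking by rank. The gap is in the proof of Lemma 3 there, which treats the coins along the ancestors of a node as fresh. When a node is linked below a non-root, the scheduler has already seen the outcomes above it. Tossing the coin inside the CAS, as in \cite[Section 6]{JT20}, does not affect the example.

\section{Remarks and Open Problems}

Lemma~\ref{lem:high} holds for every $l$ and $d$, which makes it easy to combine with other estimates. Combining it with the counting argument of Hopcroft and Ullman \cite{HU73} brings one-try splitting within an additive $O(\log^*p)$ per operation of the two-try bound.

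\begin{corollary}
For the linking methods and scheduler assumptions of Theorem~\ref{thm:main}, one-try splitting does $O(m(\alpha(n,d)+\log(1+1/d)+\log^*p))$ work with $d=m/(np)$, in expectation if linking is randomized.
\end{corollary}

\begin{proof}
Choose $l$ for this $d$ as in Theorem~\ref{thm:main}, so that $pn\rho^l(d+1)\le m$. By Lemma~\ref{lem:work} it suffices to count the hops from heights above $l$. Let $L=l+\lceil\log_{1/\rho}p\rceil$. By Lemma~\ref{lem:tail} and Lemma~\ref{lem:high} with $L$ in place of $l$, the hops from heights above $L$ number $O(K(m+p^2n\rho^L(d+1)))=O(mK)$.

Call a hop from height $l+j$, where $1\le j\le L-l$, \emph{long} if it gains more than $1.1^j$ in height, and \emph{short} otherwise. A walk has $O(\log^*p)$ long hops. Consider a short hop from $u$ to $v$. If it does a CAS, then $u.p\ne v$ from then on, so each process makes at most $1.1^j$ such hops from $u$. If instead it returns $v$, then either it is last in its walk, or its walk is one of the at most $2p$ under way when $v$ becomes a child. Since $1.1\rho<1$, the short hops number at most $2m+p\sum_{j\ge1}N_{l+j}(1.1^j+2)=O(m)$.
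\end{proof}

We leave two questions. Is the $\log^*p$ term necessary for one-try splitting? And is there a small change to randomized linking by rank, using only CAS, that makes Lemma~\ref{lem:tail} true without (Root)?

\end{document}
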